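# Kriging with a truncated spectral density at irregular sites diverges for every cutoff frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

Some nonparametric spectral density estimators for irregular spatial data vanish beyond a cutoff frequency. The fitted covariance is then infinitely smooth, which is believed to harm kriging. We determine the kriging error at a typical location when a process with an algebraic spectral tail is observed at Poisson sites on $[0,T]$. The error diverges for every cutoff. Above the mean Nyquist frequency it equals $T^{2/\theta-2+o(1)}$, where $\theta\in(0,1)$ solves an explicit equation. At the mean Nyquist frequency, which is the customary cutoff, it equals $\exp(T^{1/2+o(1)})$. Above that frequency the divergence is caused by the jump of the density at the cutoff. Tapering the jump leaves the covariance infinitely smooth, but gives the error a finite limit.

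## 1. Introduction

Kriging requires a positive definite covariance function, and a convenient way to obtain one is to estimate a nonnegative spectral density. For irregularly spaced data, Huang et al. (2011) estimate the density up to a cutoff frequency and set it to zero beyond. The resulting covariance is infinitely differentiable, a property that Stein (1999) regards as unrealistic.

For this reason Im et al. (2007) and Yang and Zhu (2015) attach an algebraic tail to the estimate. Yang and Zhu take the cutoff to be $\pi\rho$, where $\rho$ is the sampling rate. They compare methods by the median, over locations and replications, of the increase in prediction error, and the truncated estimator does badly. They do not analyse this quantity. How large is it, and can a higher cutoff repair it?

Kriging with a flat truncated density is the minimum-energy interpolation of Yen (1956); see also Tobar (2019). Seip and Ulanovskii (1997) determine when random exponentials are complete. Chistyakov and Lyubarskii (1997) reconstruct band-limited signals from randomly perturbed lattices. Closest to our setting, Tucci and Whiting (2014) show that the smallest singular value of a square random Vandermonde matrix of order $N$ is at most $N\exp(-C\sqrt N)$ with high probability. Shah and Urschel (2026) obtain exponential rates for deterministic nodes.

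These works do not determine the median error. Ill conditioning can come from a few crowded stretches of sites, and need not affect prediction far from them. Our Theorem 3 gives models in which it does not.

We show that a jump at the cutoff carries the effect of the most crowded stretch to nearly every location, attenuated only by the reciprocal of the distance. This attenuation is insufficient at every cutoff. We find the exact exponent of the typical error at and above $\pi\rho$. The results allow a general shape of the density inside the band, and they concern one-dimensional processes.

Section 2 describes the predictor and derives the identity behind the results. Section 3 states the theorems, Section 4 gives numerical values, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Kriging with a working spectral density

Let $X$ be a stationary process on $\mathbb R$ with mean zero and spectral density $f$. It is observed at $S=\{s_1,\dots,s_N\}=\Lambda\cap[0,T]$, where $\Lambda$ is an independent Poisson process of rate $\rho$.

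Prediction uses a fixed, bounded, even density $g$ supported on $[-\Omega,\Omega]$. Put $K(h)=\int e^{i\omega h}g(\omega)d\omega$, and let $Q$ be the inverse of the matrix $(K(s_i-s_j))$. The kriging predictor is
$$\hat X(x)=\sum_j\ell_j(x)X(s_j),\qquad \ell_j(x)=\sum_iQ_{ji}K(x-s_i).$$
Its true mean squared error, given the sites, is
$$R_T(x)=\int|r_x|^2f\,d\omega,\qquad r_x(\omega)=e^{i\omega x}-\sum_j\ell_j(x)e^{i\omega s_j}.$$
We study $R_T(U)$, where $U$ is uniform on $[0,T]$ and independent of everything else.

The reproducing kernel Hilbert space of $K$ consists of the functions $F(x)=\int e^{i\omega x}\phi(\omega)d\omega$ with $\|F\|_g^2=\int|\phi|^2/g<\infty$. We use the following standard facts.

- The reciprocal of the kriging variance computed under $g$ is
$$q(x,S)=\min\{\|F\|_g^2:F(x)=1,\ F|_S=0\}\ge 1/K(0).$$
- We have $\langle\ell_i,\ell_j\rangle_g=Q_{ij}$ and $q_j:=Q_{jj}=q(s_j,S\setminus\{s_j\})$.
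- The map $F\mapsto F-\sum_jF(s_j)\ell_j$ is the orthogonal projection onto the functions that vanish on $S$. The projection has modulus at most $q(x,S)^{-1/2}\|F\|_g$ at $x$.

Write $PW_\tau$ for the square integrable functions with spectrum in $[-\tau,\tau]$. If $g$ is bounded below on $[-\Omega,\Omega]$, the Hilbert space is $PW_\Omega$ and $\|F\|_g\asymp\|F\|_2$.

### 2.2. An identity at the cutoff

Suppose that $g$ is positive and continuously differentiable on $[-\Omega,\Omega]$. Define
$$p_j(\omega)=\sum_iQ_{ji}e^{i\omega s_i},\qquad z_j=p_j(\Omega),\qquad \mathcal E(x)=r_x(\Omega).$$
Then $\int p_je^{-i\omega x}g=\ell_j(x)$ and $\ell_j(s_i)=\delta_{ij}$. Also $r_x$ is orthogonal in $L^2(g)$ to every $e^{i\omega s_i}$. Hence
$$\int(p_j\bar p_i)'g=i(s_i-s_j)Q_{ij},\qquad \int(p_j\bar r_x)'g=-i(x-s_j)\ell_j(x).$$
Integration by parts over $[-\Omega,\Omega]$ gives
$$|s_i-s_j|\,|Q_{ij}|\le 2g(\Omega)|z_iz_j|+C(q_iq_j)^{1/2},\tag{1}$$
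$$(x-s_j)\ell_j(x)=2g(\Omega)\operatorname{Im}\{\bar z_j\mathcal E(x)\}+\eta_j(x),\qquad \|\eta_j\|_2\le Cq_j^{1/2}.\tag{2}$$
Here $\eta_j=-i\int p_j\bar r_xg'$ is the projection of $-i\int p_jg'e^{-i\omega x}d\omega$ onto the functions that vanish on $S$, which proves the bound on its norm.

For constant $g$ the remainders vanish, and one recovers the familiar rank-two structure of the inverse of the sine kernel (Its et al., 1990). In (2) the remainder is square integrable, while the first term does not decay.

## 3. Asymptotic Results

We use the following conditions.

**(C.1)** The density $f$ is integrable, and $f(\omega)\ge c(1+|\omega|)^{-\gamma}$ for some $c>0$ and $\gamma>1$.

**(C.2)** The density $g$ is positive and continuously differentiable on $[-\Omega,\Omega]$.

**(C.3)** On $[-\Omega,\Omega]$ we have $g=\psi^k$ for an integer $k$. Here $\psi\in C^k[-\Omega,\Omega]$ is positive in the interior and vanishes at the endpoints.

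Condition (C.1) holds for every Matérn process. Condition (C.2) describes a truncated density, and (C.3) a tapered one. Let
$$m(t)=2\int_0^\infty\frac{e^{tu}}{\cosh u}\,du=4\sum_{n\ge0}\frac{(-1)^n}{2n+1-t},\qquad 0\le t<1.$$
This function increases from $\pi$ to infinity. For $\Omega>\pi\rho$, define $\theta\in(0,1)$ by
$$\rho\,m(\theta)=\Omega .$$
Limits are taken as $T\to\infty$, and "with high probability" means with probability tending to one.

**Theorem 1.** *Under (C.1) and (C.2), if $\Omega>\pi\rho$, then*
$$\frac{\log R_T(U)}{\log T}\ \xrightarrow{p}\ \frac2\theta-2>0 .$$

**Remark 1.** The same limit holds for the median of $R_T(x)$ over $x\in[0,T]$, and for every other fixed quantile. The exponent depends only on $\Omega/\rho$. It is asymptotic to $8\rho/\Omega$ for large cutoffs.

The error $R_T^0(U)$ of kriging with the true density satisfies $\log R_T^0(U)=O_p(1)$, by the argument for (A.1) below. So the theorem also holds for the increase in prediction error, $R_T/R_T^0-1$.

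**Theorem 2.** *Assume (C.1) and (C.2). If $\Omega=\pi\rho$, then*
$$\frac{\log\log R_T(U)}{\log T}\ \xrightarrow{p}\ \frac12 .$$
*If $\Omega<\pi\rho$, then for every $\epsilon>0$ we have $R_T(U)\ge\exp(T^{1/3-\epsilon})$ with high probability.*

**Remark 2.** The proof uses only upper and lower bounds for $g$ on the band. The result is uniform over all densities with the same bounds.

**Theorem 3.** *Suppose that $\Omega>\pi\rho$ and that (C.3) holds with $k>4/\theta$. Then the kriging weights at the origin, based on $\Lambda\cap[-r,r]$, converge almost surely in $\ell^1$ as $r\to\infty$. For every integrable $f$, the error $R_T(U)$ converges in distribution to a finite random variable.*

**Remark 3.** The covariance in Theorem 3 is an entire function. Thus infinite smoothness does not by itself make the median error diverge. An algebraic tail of the correct order is another remedy: if $c\le g/f\le C$ on $\mathbb R$, then $R_T\le(C/c)R_T^0$.

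## 4. Numerical illustration

The following values are computed from the series for $m$.

| $\Omega/(\pi\rho)$ | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|
| $\theta$ | 0.30 | 0.45 | 0.71 | 0.88 |
| Exponent in Theorem 1 | 4.8 | 2.4 | 0.82 | 0.28 |
| Sufficient $k$ in Theorem 3 | 14 | 9 | 6 | 5 |

The simulations of Yang and Zhu (2015) use $\Omega=\pi\rho$. The poor performance of the truncated estimator there agrees with Theorem 2, but its reported improvement from $N=250$ to $N=1000$ does not. Their density is fitted to the same data and need not be positive. Our theorems also assume exact arithmetic, and rounding or regularization would alter weights of the size found here. We have not run simulations to separate these effects.

## 5. Discussion Remarks

At Poisson sites, raising the cutoff lowers the exponent of the typical kriging error but never makes it zero. A sufficiently smooth taper removes the divergence above the mean Nyquist frequency.

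We do not claim that the constant $4$ in Theorem 3, or the exponent $1/3$ in Theorem 2, is sharp. For densities that vanish like $(\Omega-|\omega|)^a$, we conjecture the exponent $2(1/\theta-1-a)_+$. Higher dimensions, and densities fitted to the prediction data, are not treated.

## Appendix A. Proof of Theorem 1

Constants $c,C>0$ do not depend on $T$ or on the sites.

Let $d_j$ be the smaller of $1$ and the distance from $s_j$ to the other points of $S\cup\{x\}$. Then
$$c\,d_j^{\gamma-1}\ell_j(x)^2\le R_T(x)\le C\Big(1+\sum_i|\ell_i(x)|\Big)^2.\tag{A.1}$$
The upper bound is immediate. For the lower bound, take a smooth bump of height one and radius $d_j$ centred at $s_j$. The integral of $r_x$ against its Fourier transform recovers $-\ell_j(x)$. Now apply the Cauchy–Schwarz inequality and (C.1).

### A.1. Bounds for $q$

A Jensen measure is a compactly supported probability measure $\sigma$ on $\mathbb C$ such that $w(0)\le\int w\,d\sigma$ for all subharmonic $w$. For $S\subset\mathbb R\setminus\{0\}$, put
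$$\varphi(x)=\int\log|1-\zeta/x|\,d\sigma(\zeta)\ge0,\qquad A=\int|\operatorname{Im}\zeta|\,d\sigma,$$
$$V_\tau(S)=\sup_\sigma\Big\{\sum_{s\in S}\varphi(s)-\tau A\Big\}.$$
The quantity $V_\tau(S)$ is nonnegative and increasing in $S$. It is convex and nonincreasing in $\tau$.

The next lemma is a quantitative form of a duality used by Koosis (1992) and Khabibullin (2011). It relies on two results.

- **Edwards (1966).** Let $\Phi$ be lower semicontinuous, with values in $(-\infty,\infty]$, on a closed disc centred at $0$. The supremum of $w(0)$, over continuous subharmonic $w$ on $\mathbb C$ with $w\le\Phi$ on the disc, equals the infimum of $\int\Phi\,d\sigma$ over Jensen measures on the disc.
- **Ohsawa and Takegoshi (1987).** For such a $w$ there is an entire $H$ with $H(0)=1$ and $\int_{\mathbb C}|H|^2e^{-2w}(1+|z|^2)^{-2}\le Ce^{-2w(0)}$, where $C$ is absolute.

**Lemma A.1.** *Let $S$ be finite.*

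*(a) If $F\in PW_\tau$ vanishes on $S$, then $|F(0)|\le e^{-V_\tau(S)}\|F\|_\infty$.*

*(b) For each $\epsilon>0$ there is $F\in PW_{\tau+\epsilon}$ with $F(0)=1$, $F|_S=0$ and $\|F\|_2\le C_{\tau,\epsilon}e^{V_\tau(S)}$.*

*Proof.* Let $\Pi(z)=\prod_{s\in S}(1-z/s)$ and $\Phi=\tau|\operatorname{Im}z|-\log|\Pi|$. Then $V_\tau=-\inf_\sigma\int\Phi\,d\sigma$. Part (a) follows because $\log|F/\Pi|-\log\|F\|_\infty$ is a subharmonic minorant of $\Phi$.

For (b), Edwards' theorem gives $w\le\Phi$ on $|z|\le n$ with $w(0)\ge-V_\tau-1$. The corresponding $H$ satisfies
$$\int_{|z|\le n}|\Pi H|^2e^{-2\tau|\operatorname{Im}z|}(1+|z|^2)^{-2}\le Ce^{2V_\tau}.$$
Let $n\to\infty$, and use the mean value inequality and Montel's theorem. We obtain an entire function that equals $1$ at $0$, vanishes on $S$, and is bounded by $Ce^{V_\tau+\tau|\operatorname{Im}z|}(1+|z|)^2$. Multiply it by $\{\sin(\epsilon z/3)/(\epsilon z/3)\}^3$. ∎

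**Lemma A.2.** *If $0<t<1$ and $\rho m(t)<\tau$, then $V_\tau(\Lambda)$ is bounded by a random variable $V$ with $Ee^{tV}<\infty$.*

*Proof.* The condition on $t$ is open, so it suffices to obtain exponential moments of every order below $t$.

*Step 1: pointwise bounds.* Put $\zeta^-=\operatorname{Re}\zeta-i|\operatorname{Im}\zeta|$ and
$$G(z)=\int\{\log(z-\zeta^-)-\log z\}\,d\sigma,\qquad \operatorname{Im}z>0.$$
Then $\operatorname{Re}G$ is the Poisson integral of $\varphi$. Since $\int\zeta\,d\sigma=0$, we have $G(z)=iA/z+O(|z|^{-2})$. Hence $\int\varphi=\pi A$ and $\operatorname{Re}G(x+iy)\le A/y$.

The inequality $|x-\zeta|\le|x+iy-\zeta^-|$ gives
$$\varphi(x)\le\operatorname{Re}G(x+iy)+\tfrac12\log(1+y^2/x^2).\tag{A.2}$$
If $A=0$, it follows that $\varphi=0$. Otherwise, taking $y=A$ gives
$$\varphi(x)\le1+\tfrac12\log(1+A^2/x^2).\tag{A.3}$$

*Step 2: a sharp integral bound.* Let $\phi(u)=e^{tu}-1$ and $A>0$. We claim that
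$$\int\phi(\varphi)\,dx\le A\,t\,m(t).\tag{A.4}$$
The argument follows the conformal mapping approach to inequalities for conjugate functions, as in Davis (1974).

The boundary values of $\operatorname{Im}G$ are $a(x)-\pi1_{x<0}$, where $a$ is nonincreasing with values in $(0,\pi)$. They therefore lie in an interval of length $\pi$ with $0$ in its interior. So for some $|\beta|<\pi/2$, the function $\sinh(G+i\beta)$ maps into the right half-plane, with $|\operatorname{Im}G+\beta|<\pi/2$.

On that half-plane, $\phi(\operatorname{Re}\operatorname{arsinh}w)$ is subharmonic and $O(|w|^t)$. It is thus bounded by the Poisson integral $h$ of its boundary values. Hence $h(\sinh(G+i\beta))$ is a positive harmonic majorant of $\phi(\operatorname{Re}G)$, and
$$\int\phi(\varphi)\le\pi\lim_{y\to\infty}y\,h(\sinh(G(iy)+i\beta))
=A\cos\beta\int_{|\xi|>1}\frac{\phi(\operatorname{arcosh}|\xi|)}{(\xi-\sin\beta)^2}\,d\xi .$$
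Two integrations by parts turn the right side into
$$A\Big\{\pi\phi'(0)+2\int_0^\infty\phi''(u)\arctan\frac{\cos\beta}{\sinh u}\,du\Big\}.$$
This is largest at $\beta=0$, where it equals $Atm(t)$.

*Step 3: discretization.* Divide $\{|x|>1\}$ into intervals $J$ with endpoints $\pm n^{4/3}$. Let $\bar\varphi$ equal $\sup_J\varphi$ on $J$. We claim that, uniformly in $\sigma$,
$$\int_{|x|>1}\phi(\bar\varphi)\le\{tm(t)+\epsilon\}A+C_\epsilon.\tag{A.5}$$
Put $y(x)=(1+A+|x|)^{1/3}$. Since $|J|\asymp|x|^{1/4}$, Harnack's inequality and (A.2) give
$$\bar\varphi(x)\le\{1+C(1+A)^{-1/12}\}\operatorname{Re}G(x+iy(x))+Cy(x)^2/x^2.$$
The Poisson kernel $\mathcal P_y$ satisfies $\sup_s\int\mathcal P_{y(x)}(x-s)\,dx\le C$, and this bound improves to $1+o(1)$ as $A\to\infty$. To see this, substitute $x=s+y(s)u$ and use dominated convergence, with majorant $C(1+|u|)^{-5/3}$.

For bounded $A$, these estimates bound $\int\bar\varphi$, and (A.3) bounds $\bar\varphi$. This proves (A.5) in that case.

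For large $A$, the region $|x|\le A^{1/2}$ contributes $O(A^{(1+t)/2})$, by (A.3). Outside it, $y^2/x^2$ is uniformly $o(1)$ and has integral $o(A)$. Apply Jensen's inequality to the Poisson integral, and then (A.4) with $t+o(1)$ in place of $t$. This proves (A.5).

*Step 4: the Poisson counts.* Choose $\rho'>\rho$ with $\rho'm(t)<\tau$. Let $N_J$ be the number of sites in $J$, and put
$$H_J=\sup_{u\ge0}\{N_Ju-\rho'|J|(e^u-1)\}.$$
Chernoff's bound gives $P(H_J>v)\le\min(e^{-v},e^{-c|J|})$. By independence, $H=\sum_JH_J$ has exponential moments of all orders below $1$. By the definition of $H_J$,
$$t\sum_{|s|>1}\varphi(s)\le H+\rho'\int_{|x|>1}\phi(\bar\varphi).$$
For the $n$ sites in $[-1,1]$, use (A.3) and $n\log(1+A)\le\epsilon(1+A)+n\log(n/\epsilon)$. For small $\epsilon$, the terms linear in $A$ sum to at most $\tau A$. Therefore
$$V_\tau(\Lambda)\le C+H/t+Z,\qquad Z=\sum_{|s|\le1}\log(Cn/|s|).$$
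The variable $Z$ is independent of $H$, and $Ee^{tZ}\le\sum_nC^nn^{tn}/n!<\infty$. ∎

Let $q^*(x)$ be the supremum of $q(x,S')$ over finite $S'\subset\Lambda\setminus\{x\}$. Suppose that $\Omega>\pi\rho$ and that (C.2) or (C.3) holds. Lemmas A.1(b) and A.2, with bandwidths just below $\Omega$, give
$$E\,q^*(0)^{t/2}<\infty\qquad(0<t<\theta).\tag{A.6}$$
For a given $t$, this remains true if $\rho$ is increased slightly.

By Mecke's formula (Last and Penrose, 2017), $E\sum_{|s|\le r}q^*(s)^{t/2}=O(r)$. Since $t<1$, Markov's inequality and the Borel–Cantelli lemma along dyadic $r$ show that, for every $b>1/\theta$,
$$\sum_{s\in\Lambda,\ |s|\le r}q^*(s)^{1/2}=O(r^b)\quad\text{almost surely}.\tag{A.7}$$

### A.2. The function $\mathcal E$

For the rest of Appendix A, assume (C.2) and $\Omega>\pi\rho$. Fix $\Omega'\in(\pi\rho,\Omega)$.

**Lemma A.3.** $\int|\mathcal E(x)-e^{i\Omega x}|^2dx=O_p(T)$.

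*Proof.* The integral is at most a constant times
$$\Big\|\sum_je^{i\Omega s_j}\ell_j\Big\|_g^2=\sup_p\frac{|p(\Omega)|^2}{\int|p|^2g},$$
where $p$ ranges over exponential sums with frequencies in $S$. This space is invariant under translation. The supremum is therefore at most $C\kappa(2\Omega)$, where $\kappa(b)=\sup_p|p(b)|^2/\int_0^b|p|^2$, and $\kappa$ is nonincreasing.

Also $\kappa(b)=\frac{d}{db}\log\det M_b$, where $M_b=(\int_0^be^{i\omega(s_i-s_j)}d\omega)$. Apply Hadamard's inequality to $M_{2\Omega}$ and to $M_{2\Omega'}^{-1}$. This gives
$$2(\Omega-\Omega')\kappa(2\Omega)\le N\log(2\Omega)+\sum_j\log^+(M_{2\Omega'}^{-1})_{jj}.$$
The right side has mean $O(T)$, by (A.6) for the flat density on $[-\Omega',\Omega']$. ∎

### A.3. The lower bound

Let $\chi(u)=\operatorname{arsech}|u|$ for $|u|<1$, and let $\chi=0$ elsewhere. Then $\int\chi=\pi$ and $\int(e^{t\chi}-1)=tm(t)$.

If $F\in PW_\Omega$ vanishes on a finite set $S'$, then for real $x$ and $A>0$,
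$$|F(x)|\le\|F\|_\infty\exp\Big\{\Omega A-\sum_{s\in S'}\chi\Big(\frac{s-x}A\Big)\Big\}.\tag{A.8}$$
To prove this, take $x=0$. Let $\mathcal G$ be the Green function of the plane slit along the real set $|u|\ge A$, so that $\mathcal G(0,s)=\chi(s/A)$. Apply the maximum principle to
$$\log|F(z)|-\Omega\operatorname{Re}\sqrt{A^2-z^2}+\sum_s\mathcal G(z,s).$$
This function is bounded above, because $\operatorname{Re}\sqrt{A^2-z^2}\ge|\operatorname{Im}z|$.

*Step 1: a crowded stretch.* Fix a small $\epsilon>0$ and put $v=(1/\theta-\epsilon)\log T$. Let $I=[-b,b]$, where $b$ is a constant chosen below, and let
$$Y=\sum_{s\in\Lambda\setminus I}\chi\{(|s|+b)/A\}-\Omega A.$$
As $A\to\infty$, we have $A^{-1}\log Ee^{tY}\to\Gamma(t)=t\{\rho m(t)-\Omega\}$ for $t<1$. Here $\Gamma(\theta)=0$ and $\Gamma'(\theta)>0$.

Take $A=v/(\Gamma'(\theta)-\delta)$ with $\delta$ small. The Gärtner–Ellis lower bound gives
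$$P(Y>v)\ge\exp\{-A\theta\Gamma'(\theta)-o(A)\}\ge T^{-1+c}.$$
Independently, with fixed positive probability, $I$ contains exactly two sites, $s_1\in[0,1]$ and $s_2\in[d,d+1]$. Here $d$ is a constant with $2\le d<b-2$.

The window contains $cT/\log T$ independent translates of this event, so with high probability one occurs. By (A.8), every $F\in PW_\Omega$ that vanishes on $S\setminus I$ then satisfies
$$\sup_I|F|\le Ce^{-v}\|F\|_2.\tag{A.9}$$
In particular $q_1,q_2\ge ce^{2v}$.

*Step 2: the stretch has a large $z_j$.* The function $F(x)=\ell_1(x)(s_1-s_2)/(x-s_2)$ equals $1$ at $s_1$ and vanishes on $S\setminus I$. By (A.9),
$$\|F\|_2^2\le2\int_{I^c}|F|^2\le2\Big(\frac{d+1}{b-d-1}\Big)^2\|\ell_1\|_2^2.$$
If $b/d$ is large, then $\|F\|_g^2\le\frac34q_1$. The least possible squared norm of such a function is $q_1-Q_{12}^2/q_2$. Hence $|Q_{12}|\ge\frac12(q_1q_2)^{1/2}$.

If $d$ is large, (1) now gives $|z_1z_2|\ge(q_1q_2)^{1/2}$. So for some $j\in\{1,2\}$,
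$$|z_j|\ge q_j^{1/2}\ge ce^v.\tag{A.10}$$

*Step 3: the effect at $U$.* Let $B(x)=\operatorname{Im}\{\bar z_j\mathcal E(x)\}/|z_j|$. Then $B(x)=\sin(\Omega x-\alpha)-D(x)$, with $\alpha$ real and $D\in PW_\Omega$. By Lemma A.3, $\|D\|_2^2\le MT$ with probability arbitrarily close to one if $M$ is large.

At $w=T/2+iy$ we have $|D(w)|\le\|D\|_2e^{\Omega y}/\sqrt{4\pi y}$. For $y$ a large multiple of $MT$, it follows that $|B(w)|\ge e^{\Omega y}/4$.

The function $e^{i\Omega z}B(z)$ is bounded and analytic in the upper half-plane. If $\mu$ is the harmonic measure at $w$, then
$$\int\log|B|\,d\mu\ge-\log4,\qquad \int|B|^2d\mu\le C.$$
Thus $\int\log^-|B|\,d\mu\le C$. The density of $\mu$ on $[0,T]$ is at least $c_M/T$, so $1/|B(U)|=O_p(1)$.

On the other hand, $\eta_j(U)=O_p(q_j^{1/2}T^{-1/2})$. By (2) and (A.10), $|\ell_j(U)|\ge T^{1/\theta-1-2\epsilon}$ with high probability. Since $d_j=1$ with high probability, (A.1) proves the lower bound.

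### A.4. The upper bound

**Lemma A.4.** *For every $b>1/\theta$, we have $\sum_j|z_j|=O_p(T^b)$.*

*Proof.* Fix $t<\theta$ and $\delta>0$. By (A.7), $\max_jq_j\le T^{2/t}$ with high probability. We show that, for integers $n$ with $-C\le n\le(2/t)\log T$,
$$E\sum_j\frac{|z_j|^2}{q_j}1\{n\le\log q_j<n+1\}\le CT^{1+\delta}e^{-tn/2}.\tag{A.11}$$
This suffices. Indeed, use $|z_j|\le q_j^{1/2}(1+|z_j|^2/q_j)$ and (A.6), and sum over $n$. The result is $\sum_j|z_j|=O_p(T^{1/t+\delta})$.

*Step 1: compressing the sites.* Integration by parts gives
$$hK'(h)=2\Omega g(\Omega)\cos(\Omega h)-\int(\omega g)'e^{i\omega h}d\omega.$$
Differentiating the inverse matrix, we obtain
$$-\frac{d}{d\lambda}\log q_j(\lambda S)\Big|_{\lambda=1}=2\Omega g(\Omega)\frac{|z_j|^2}{q_j}+O(1),\tag{A.12}$$
uniformly in $S$.

Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[2,\infty)$, with $\Psi'>0$ on $[0,1]$. Put $\Phi(S)=\sum_j\Psi(\log q_j-n)$. This increases when sites are added.

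For $\lambda<1$, the set $\lambda S$ is Poisson with rate $\rho/\lambda$ on a subinterval of $[0,T]$. So $E\Phi(\lambda S)$ is at most the mean of $\Phi$ at rate $\rho/\lambda$ on $[0,T]$. Subtract $E\Phi(S)$, divide by $1-\lambda$, and let $\lambda\uparrow1$.

By (A.12), the difference quotients are at least $-CN$, so Fatou's lemma applies. We also use the Margulis–Russo formula
$$\partial_\rho E\Phi=\int_0^TE\{\Phi(S\cup\{x\})-\Phi(S)\}\,dx$$
(Last and Penrose, 2017). With Mecke's formula and (A.6), these bound the left side of (A.11) by
$$CTe^{-tn/2}+C\int_0^TE\int_0^T\Delta(x,y)\,dx\,dy,\tag{A.13}$$
where
$$\Delta(x,y)=\Psi\{\log q(y,S\cup\{x\})-n\}-\Psi\{\log q(y,S)-n\}.$$

*Step 2: adding one site.* Let $\varrho(x,y)$ be the conditional correlation at $x$ and $y$, given $S$, under $g$. Then $q(y,S\cup\{x\})=q(y,S)/(1-\varrho^2)$. Since $\Psi$ is bounded and Lipschitz, $\Delta\le C\varrho^2$.

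For fixed $y$ we can write $\varrho(x,y)=F(x)q(x,S)^{1/2}$, where $F$ vanishes on $S$ and $\|F\|_g=1$. Let $\xi(u)=\sin(\epsilon u)/(\epsilon u)$. Apply Lemma A.1(a) to $F(\cdot)\xi(\cdot-x)$, and Lemma A.1(b) to $q(x,S)$. This gives
$$\varrho(x,y)^2\le C_\epsilon\exp\{2V_{\Omega-\epsilon}(S-x)-2V_{\Omega+\epsilon}(S-x)\}\int|F(u)|^2\xi(u-x)^2du .$$
By convexity, $V_{\Omega-\epsilon}-V_{\Omega+\epsilon}\le C\epsilon V_{\Omega'}$.

By Lemma A.2, for large $M$ we have $V_{\Omega'}(S-x)\le M\log T$ outside a set $\mathcal B\subset[0,T]$ with $E|\mathcal B|\le1/T$. For small $\epsilon$, we conclude that
$$\int_{[0,T]\setminus\mathcal B}\varrho(x,y)^2dx\le CT^\delta.$$

Moreover, $\Delta\le1$, and $\Delta$ vanishes unless $x$ lies in
$$\mathcal A_y=\{x\in[0,T]:q(y,S\cup\{x\})>e^{n-1}\}.$$
Therefore
$$\int_0^T\Delta(x,y)\,dx\le CT^\delta\min(|\mathcal A_y|,1)+|\mathcal B|.$$

Add to $S$ an independent Poisson process of small fixed rate. It meets $\mathcal A_y$ with conditional probability at least $c\min(|\mathcal A_y|,1)$. When it does, the value of $q$ at $y$ for the combined sites exceeds $e^{n-1}$. So (A.6), at the slightly larger rate, gives $E\min(|\mathcal A_y|,1)\le Ce^{-tn/2}$.

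Substituting in (A.13), and using $e^{-tn/2}\ge1/T$, proves (A.11). ∎

Let $W$ be the set of points of $[0,T]$ at distance more than $1/\log T$ from $S$. Then $U\in W$ with high probability. By (2) and the Cauchy–Schwarz inequality,
$$\frac1T\int_W\sum_j\frac{|z_j|+|\eta_j(x)|}{|x-s_j|}\,dx\le\frac{C\log T}T\sum_j(|z_j|+q_j^{1/2}).$$
Lemma A.3 gives $\mathcal E(U)=O_p(1)$. Hence (2), (A.7) and Lemma A.4 show that $\sum_j|\ell_j(U)|=O_p(T^{b-1})$ for every $b>1/\theta$. By (A.1), this completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Condition on $U$ and translate it to the origin. With high probability the following statements hold.

- The window $W$ contains $[-T/\log T,\,T/\log T]$.
- The points of $S\cup\{0\}$ are at least $T^{-2}$ apart.
- Every interval $J\subset W$ contains $\rho|J|+O(\sqrt T\log T)$ sites.

Put $M=T^{1/2}\log^3T$ and $\beta=1$ if $\Omega=\pi\rho$. Put $M=T\log^2T$ and $\beta=2/3$ if $\Omega<\pi\rho$. Fix a small $\epsilon>0$ and let $L=T^{1-3\epsilon}$.

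We use one probabilistic fact twice. Let $u\in L^2\cap L^3$ be nonzero, and let $A_i=T^{\beta_i}$ with distinct $\beta_1,\dots,\beta_n\in(0,1)$. The centred sums
$$A_i^{-1/2}\Big\{\sum_{s\in S}u(s/A_i)-\rho\int_Wu(y/A_i)\,dy\Big\}$$
converge jointly to independent, identically distributed, nondegenerate normal variables. This follows from Lyapunov's theorem, since the dilates are asymptotically orthogonal. By taking $n$ large, we can therefore find one sum above $1$, or one below $-1$, with probability arbitrarily close to one.

*Step 1: the upper bound.* We claim that $\log q(x,S\setminus\{x\})\le M$ for all $x\in S\cup\{0\}$. Take $x$ as the origin, and number the other sites outwards by positive and negative integers $k$. The function
$$F(z)=\frac{\sin\Omega z}{\Omega z}\prod_k\frac{1-z/s_k}{1-\Omega z/(k\pi)}$$
belongs to $PW_\Omega$, equals $1$ at the origin, and vanishes at these sites.

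The counting functions of $\{s_k\}$ and $\{k\pi/\Omega\}$ differ by $O(M/\log^2T)$, and they agree outside $T^{-2}\le|y|\le CT$. Integration by parts bounds the logarithm of the modulus of the product by $O(M/\log T)$ on $\operatorname{Im}z=1$. Since $\|F\|_2\le e^\Omega\|F(\cdot+i)\|_2$, the claim follows.

As $|\ell_j(0)|\le Cq_j^{1/2}$, the bound (A.1) gives $\log R_T(0)\le CM$.

*Step 2: functions that vanish at the sites are small near the origin.* Let $\chi_T=\min(\chi,\log T)$, and let $Y_A(x)$ be the centred sum of $\chi_T((s-x)/A)$ over the sites. Since $\chi_T\to\chi$ in $L^2$, the fact above gives an $A\in[T^{1-2\epsilon},T^{1-\epsilon}]$ with $Y_A(0)\ge\sqrt A$.

The variance of $Y_A(x)-Y_A(0)$ is at most $C|x|\log^2T$, and its summands are bounded by $\log T$. Also $\chi_T$ is Hölder continuous of order $1/2$ with constant $CT$. Bernstein's inequality on a grid of mesh $T^{-10}$ therefore shows that, at each of the finitely many scales,
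$$\sup_{|x|\le L}|Y_A(x)-Y_A(0)|\le\sqrt L\log^2T$$
with high probability.

Now $\rho A\int\chi_T\ge\Omega A-O(1)$, and omitting one site changes the sum by at most $\log T$. By (A.8), every $F\in PW_\Omega$ that vanishes at all sites except at most one satisfies
$$\int_{-L}^L|F|^2\le\tfrac12\|F\|_2^2.\tag{B.1}$$

*Step 3: the extremal function.* Let $F_0$ attain the minimum that defines $q(0,S)$. Suppose that $F_0(w)=0$ and $|w|\le cL$, with $c$ small. Put $F_w(z)=F_0(z)w/(w-z)$, so that $F_w(0)=1$. By (B.1), $\|F_w\|_g\le\frac12\|F_0\|_g$.

By minimality, $F_w$ cannot vanish on all of $S$. So the zeros of $F_0$ in this disc are exactly the sites in it, and they are simple. For $w=s_j$, the projection bound of Section 2.1 gives $|1-\ell_j(0)F_w(s_j)|\le\frac12$. Hence
$$|\ell_j(0)|\ge\frac1{2|s_jF_0'(s_j)|}\qquad(|s_j|\le cL).\tag{B.2}$$

*Step 4: a site where $F_0'$ is small.* Put
$$\Xi(z)=\sum_{s\in S}\log|z-s|-\rho\int_W\log|z-y|\,dy.$$
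Integration by parts gives $|\Xi(z)|\le CM$ whenever $|z|\le T$ and $z$ is at least $T^{-3}$ from $S$.

By Step 3, the function $h=\log|F_0|-\Xi-\pi\rho|\operatorname{Im}z|$ is harmonic in $|z|<cL$. By Step 1, $h\le CM$ on a circle of radius between $cL/2$ and $cL$ that keeps this distance from $S$. Also $h(0)\ge-CM$. Harnack's inequality then bounds the first and second derivatives of $h$ on $|z|\le cL/4$ by $CM/L$ and $CM/L^2$.

For $0<b\le cL/4$, it follows that
$$\log|F_0(b)F_0(-b)|=\Xi(b)+\Xi(-b)-2\Xi(0)+O(Mb^2/L^2).$$
The main term is the centred sum of $\log|1-b^2/s^2|$ over the sites. By the fact above, it is at most $-\sqrt b$ for one of finitely many scales $b\in[T^{\beta-6\epsilon},T^{\beta-5\epsilon}]$. At these scales the remainder is $o(\sqrt b)$. Thus $|F_0(b')|\le e^{-\sqrt b/3}$ for $b'=b$ or $b'=-b$.

Let $s_j$ be the site nearest to $b'$. For each of the finitely many candidates $b'$, both $|s_j-b'|$ and its reciprocal are $O_p(1)$, and $\sum_k|b'-s_k|^{-1}=O_p(\log T)$. Therefore
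$$\log\frac{|F_0'(s_j)|}{|F_0(b')|}\le-\log|b'-s_j|+|s_j-b'|\Big\{\sum_k\frac1{|b'-s_k|}+C\log T+\frac{CM}L\Big\}=o_p(\sqrt b).$$
By (B.2), $\log|\ell_j(0)|\ge\frac14T^{\beta/2-3\epsilon}$ with high probability. Since $d_j\ge T^{-2}$ and $\epsilon$ is arbitrary, (A.1) and Step 1 prove the theorem. ∎

## Appendix C. Proof of Theorem 3

We use the commutator method for the decay of inverse matrices (Jaffard, 1990), with norms measured relative to $g$.

Choose $b$ with $1/\theta<b<k/4$. Let $W$ be an interval with $[-r,r]\subset W\subset[-nr,nr]$, where $n$ is fixed. In this appendix constants may depend on $n$ and $\Lambda$. Let $Q$ now be the inverse matrix for the sites in $W$ together with $s_0=0$.

Adding the origin replaces $q_j$ by
$$q_j+\ell_j(0)^2Q_{00}\le q_j\{1+K(0)q^*(0)\}.$$
So (A.7) gives $\sum_jQ_{jj}^{1/2}\le Cr^b$.

For $p=\sum_jc_je^{i\omega s_j}$, the Cauchy–Schwarz inequality gives $|c_j|^2\le Q_{jj}\int|p|^2g$. Consequently
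$$\sum_j|c_j|\le Cr^b\Big(\int|p|^2g\Big)^{1/2}.\tag{C.4}$$
By (C.3), $|g^{(l)}|\le Cg^{1-l/k}$ on the band for $l\le k$. Hölder's inequality and (C.4) yield
$$\int|g^{(l)}||p|^2\le Cr^{2bl/k}\int|p|^2g.$$
Let $K_l=((s_i-s_j)^lK(s_i-s_j))$. Integration by parts, which now has no boundary terms, shows that $\|Q^{1/2}K_lQ^{1/2}\|\le Cr^{2bl/k}$.

The $k$-fold commutator of $Q$ with $\operatorname{diag}(s_j)$ is a linear combination of products $QK_{l_1}Q\cdots K_{l_a}Q$ with $l_1+\dots+l_a=k$. Hence
$$|s_j|^k|Q_{0j}|\le Cr^{2b}(Q_{00}Q_{jj})^{1/2}.$$
The error filter $r_0$ for the window $W$ has coefficients $c_j^W=Q_{0j}/Q_{00}$. Therefore
$$\sum_{|s_j|>r}|c_j^W|\le Cr^{3b-k}.$$

Among filters supported in $[-r,r]$ with $c_0=1$, the error filter for $[-r,r]$ is the nearest in $L^2(g)$ to that for $W$, by orthogonality. Comparison with the truncation of $c^W$ bounds their distance by $Cr^{3b-k}$. By (C.4),
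$$\|c^W-c^{[-r,r]}\|_1\le Cr^{4b-k}.$$
This is summable over dyadic $r$. The weights therefore converge in $\ell^1$, to the same limit along all such windows.

The mean squared error is a continuous function of the weights in $\ell^1$. The window $[-U,T-U]$ has the required form, with $r\ge T/n$, with probability at least $1-2/n$. Stationarity of $\Lambda$ now gives the convergence of $R_T(U)$ in distribution. ∎
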